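\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{frontmatter}

\title{A short proof of first order optimality for the two stage design
estimating a product of means with cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Bayesian estimation of the product of the means of independent
populations from a one parameter exponential family, with squared error loss
and a cost per observation. Benkamra, Terbeche and Tlemcani gave a two stage
design which is first order optimal as the costs tend to zero. We prove their
theorem by conditioning on the first stage, with no martingale theory and no
uniform integrability argument. A separate argument shows that the design is
also asymptotically optimal for the exact Bayes risk, among all sequential
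designs.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $P_1,\dots,P_n$ be populations from a one parameter exponential family,
and let each observation from $P_i$ cost $c_i>0$. To estimate the product of
their means, one wants to choose sample sizes $m_1,\dots,m_n$ from the data so
that the mean squared error plus the expected cost is small. For a single
population, Bayesian problems of this kind were treated by \cite{bickel} and
\cite{alvo}. Designs for a product were studied by \cite{page} and
\cite{rekab90}, and a two stage scheme with a fixed total sample size by
\cite{rekab}. For the problem with costs, \cite{btt} proposed a two stage
design, and their main theorem (Theorem~3 there) states that it is first order
optimal. Their proof, the only one we know, follows the posterior through both
stages. It obtains almost sure limits and passes to expectations by martingale
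convergence, uniform integrability and Doob's maximal inequality.

We give a shorter proof. The final sample sizes are known at the end of the
first stage, so the second sample can be integrated out exactly before any
limit is taken. What remains is an inequality between real numbers and the
weak law of large numbers. Conditioning on a pilot sample is a classical
device, going back to \cite{stein}; the point here is that it makes the
martingale arguments unnecessary. The proof is complete at the end of
Section~\ref{sec:two}. The theorem concerns an approximation to the Bayes
risk, and Section~\ref{sec:exact} is a supplement which carries it over to the
exact risk.

The model is the following. Given $\theta=(\theta_1,\dots,\theta_n)$, the
observations $x_{il}$, $1\le i\le n$, $l\ge1$, are independent, and $x_{il}$
has density
\[
f_{\theta_i}(x)=e^{\theta_i x-\psi(\theta_i)},\qquad \theta_i\in\Omega,
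\]
with respect to a fixed nondegenerate measure on $\mathbb{R}$. Here $\Omega$
is an open interval, bounded or not. Thus $\psi$ is smooth on $\Omega$, and
$P_i$ has mean $\psi'(\theta_i)$ and variance $\psi''(\theta_i)>0$. The
parameters are independent, with prior probability densities
\[
\pi_i(\theta_i)\propto e^{r_i(\mu_i\theta_i-\psi(\theta_i))},
\qquad r_i>0,\quad \mu_i\in\mathbb{R},
\]
on $\Omega$. The quantity to be estimated is
$g=\prod_{i=1}^n\psi'(\theta_i)$.

\section{The Bayes risk}

For a vector $\ell=(\ell_1,\dots,\ell_n)$ of nonnegative integers, let
$\F_\ell$ be generated by the $x_{il}$ with $l\le\ell_i$. A \emph{design} is a
random vector $m=(m_1,\dots,m_n)$ of nonnegative integers such that
$\{m=\ell\}\in\F_\ell$ for all $\ell$. This covers sequential rules of
allocation and stopping. As usual, $\F_m$ consists of the events $A$ such that
$A\cap\{m=\ell\}\in\F_\ell$ for all $\ell$.

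We assume throughout that
\begin{equation}\label{cond}
E[\psi''(\theta_i)]<\infty\quad\text{and}\quad
E[\psi'(\theta_i)^2]<\infty,\qquad i=1,\dots,n.
\end{equation}
The hypothesis of \cite{btt} is that these variables have a finite $p$th
moment for some $p\ge1$, so \eqref{cond} is its weakest case. Put
\[
V_i=\psi''(\theta_i)\prod_{j\ne i}\psi'(\theta_j)^2,\qquad
U_{im}=E[V_i\mid\F_m].
\]
By independence and \eqref{cond}, $E[V_i]<\infty$. The exact Bayes risk of a
design is
\[
R(m)=E\Big[\Var(g\mid\F_m)+\sum_{i=1}^n c_im_i\Big],
\]
and the approximated Bayes risk of \cite{btt} is
\[
\tilde R(m)=\sum_{i=1}^n E\Big[\frac{U_{im}}{m_i+r_i}+c_im_i\Big].
\]
Since $m$ is $\F_m$-measurable, the conditional expectation can be removed:
\begin{equation}\label{tower}
\tilde R(m)=\sum_{i=1}^n E\Big[\frac{V_i}{m_i+r_i}+c_im_i\Big].
\end{equation}

\section{Lower bound for the approximated Bayes risk}

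Write
\[
C=\sum_{j=1}^n c_j,\qquad L(c)=2\sum_{i=1}^n\sqrt{c_i}\,E\sqrt{V_i}.
\]

\begin{thm}\label{th:lower}
Every design satisfies $\tilde R(m)\ge L(c)-\sum_{i=1}^n c_ir_i$.
\end{thm}

\begin{proof}
In \eqref{tower}, use $V_i/N+c_iN\ge2\sqrt{c_iV_i}$ with $N=m_i+r_i$.
\end{proof}

\section{First order optimality}

We write $c\to0$ when all the costs tend to zero. A design depending on $c$ is
\emph{first order optimal} if
\begin{equation}\label{opt}
\frac{\tilde R(m)-L(c)}{\sqrt C}\to0\quad\text{as }c\to0.
\end{equation}
\cite{btt} assume that $c_i/C\to\lambda_i\in(0,1)$ for each $i$. In that case
\eqref{opt} is exactly their criterion (10),
\[
\frac{\tilde R(m)}{\sqrt C}\to
2E\Big[\sum_{i=1}^n\sqrt{\lambda_i}\sqrt{V_i}\Big].
\]
We shall not need the ratios $c_i/C$ to converge.

The only limit needed for \eqref{opt} concerns nonrandom sample sizes. It is a
simple case of posterior consistency \citep{doob}, and we prove it directly.

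\begin{thm}\label{th:cons}
If $k=(k_1,\dots,k_n)$ is nonrandom and $\min_jk_j\to\infty$, then
$E\sqrt{U_{ik}}\to E\sqrt{V_i}$ for each $i$.
\end{thm}

\begin{proof}
Since $\psi''>0$, we can write $V_i=v(\psi'(\theta_1),\dots,\psi'(\theta_n))$,
where $v\ge0$ is continuous on the open set $\psi'(\Omega)^n$. Put $v=0$
elsewhere. Let $\bar x_j$ be the mean of the first $k_j$ observations from
$P_j$, fix $M>0$, and set $T=\min\{v(\bar x_1,\dots,\bar x_n),M\}$. By the
weak law of large numbers, applied given $\theta$, and bounded convergence,
$T\to\min\{V_i,M\}$ in $L^1$. As $U_{ik}-T=E[V_i-T\mid\F_k]$, we get
\[
\big(E\sqrt{U_{ik}}-E\sqrt{V_i}\big)^2\le E|U_{ik}-V_i|
\le2E|T-V_i|\to2E(V_i-M)^+,
\]
where the first step uses Jensen's inequality and
$(\sqrt a-\sqrt b)^2\le|a-b|$. Now let $M\to\infty$.
\end{proof}

\section{The two stage procedure}\label{sec:two}

The design of \cite{btt} is as follows.

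\begin{description}
\item[Stage one.] Take $k_i\ge1$ observations from each $P_i$, where the
nonrandom sizes $k_i$ satisfy $k_i\to\infty$ and $k_i\sqrt{c_i}\to0$ as
$c\to0$.
\item[Stage two.] Bring the size of the sample from $P_i$ up to
\[
m_i=\max\Big\{k_i,\ \Big\lfloor\sqrt{U_{ik}/c_i}-r_i\Big\rfloor\Big\}.
\]
\end{description}

The vector $m$ is $\F_k$-measurable and $m_i\ge k_i$ for all $i$, so $m$ is a
design. We can now prove the main theorem.

\begin{thm}\label{th:main}
Under condition \eqref{cond}, the two stage design is first order optimal.
\end{thm}

\begin{proof}
Since $m$ is $\F_k$-measurable, conditioning on $\F_k$ in \eqref{tower} gives
\[
\tilde R(m)=\sum_{i=1}^n E\Big[\frac{U_{ik}}{m_i+r_i}+c_im_i\Big].
\]
Fix $i$ and put $N=m_i+r_i$ and $t=\sqrt{U_{ik}/c_i}$. By the definition of
$m_i$, we have $t-1<N\le\max\{k_i+r_i,t\}$ and $N\ge k_i+r_i\ge1$. Hence
$|N-t|\le k_i+r_i\le N$, and
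\[
\frac{U_{ik}}{N}+c_im_i
=c_i\Big(2t+\frac{(N-t)^2}{N}-r_i\Big)
\le2\sqrt{c_iU_{ik}}+c_ik_i.
\]
Take expectations and sum over $i$. Together with Theorem~\ref{th:lower}, this
yields
\begin{equation}\label{bounds}
-\sum_{i=1}^n c_ir_i\le\tilde R(m)-L(c)\le
\sum_{i=1}^n\sqrt{c_i}\,
\Big(2E\sqrt{U_{ik}}-2E\sqrt{V_i}+k_i\sqrt{c_i}\Big).
\end{equation}
Each bracket tends to zero, by Theorem~\ref{th:cons} and the choice of $k$.
Since $c_i\le C$, both ends of \eqref{bounds} are $o(\sqrt C)$, which is
\eqref{opt}.
\end{proof}

A square is also completed in \cite{btt}, but with $U_{im}$ in place of
$U_{ik}$. The remainder then compares two different posteriors, and this is
what leads to a maximal inequality. Above, the remainder $c_i(N-t)^2/N$ comes
only from rounding and from the constraint $m_i\ge k_i$, so it has a nonrandom
bound.

\section{The exact Bayes risk}\label{sec:exact}

\cite{btt} pass from $\tilde R$ to $R$ through a large sample expansion,
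stated without proof and applied to designs for which $m_i\sqrt{c_i}$ has a
nonzero limit. The next result replaces that expansion and holds for all
designs.

Both parts use classical ideas. Part (a) rests on a one-dimensional case of
the inequality of \cite{bl}, proved by the integration by parts that
\cite{dy} used for conjugate priors. Part (b) is a variant of the van Trees
inequality (see \citealp{gl}), with the information term computed by the
standard Bochner-type identity \eqref{bochner}.

\begin{thm}\label{th:exact}
Under condition \eqref{cond}:
\begin{enumerate}
\item[(a)] $R(m)\le\tilde R(m)$ for every design $m$;
\item[(b)] the infimum $R^*(c)$ of $R$ over all designs satisfies
$R^*(c)\ge L(c)-o(\sqrt C)$ as $c\to0$.
\end{enumerate}
Consequently the two stage design satisfies $R(m)=L(c)+o(\sqrt C)$ and
$R(m)/R^*(c)\to1$.
\end{thm}

\begin{proof}
Fix a design $m$, and put $N_i=m_i+r_i$ and
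$s_i=r_i\mu_i+\sum_{l\le m_i}x_{il}$. On $\{m=\ell\}$, conditioning on $\F_m$
is the same as conditioning on $\F_\ell$. So the posterior density is
\[
q(\theta)=\prod_{i=1}^n q_i(\theta_i),\qquad
q_i(u)\propto e^{s_iu-N_i\psi(u)},\quad u\in\Omega.
\]
Write $E_m$ and $\Var_m$ for mean and variance under $q$. The moments in
\eqref{cond} are almost surely finite under $q$.

(a) Let $Y_i=\psi'(\theta_i)$ and $b_i=E_mY_i$. As $\psi'$ is strictly
increasing, $\psi'-b_i$ is negative near the left end of $\Omega$ and positive
near the right end. For $\alpha<\beta$ near these ends,
\[
0\le\big[(\psi'-b_i)q_i\big]_\alpha^\beta
=\int_\alpha^\beta\big\{\psi''+(\psi'-b_i)(s_i-N_i\psi')\big\}\,q_i\,du.
\]
Letting $(\alpha,\beta)$ increase to $\Omega$ gives
$N_i\Var_mY_i\le E_m\psi''(\theta_i)$. By posterior independence, telescoping
and $b_j^2\le E_mY_j^2$,
\[
\Var_m g=\prod_jE_mY_j^2-\prod_jb_j^2
\le\sum_i(\Var_mY_i)\prod_{j\ne i}E_mY_j^2
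\le\sum_i\frac{U_{im}}{N_i}.
\]
Add the cost and take expectations.

(b) Write $\partial_i=\partial/\partial\theta_i$. For a smooth vector field
$h=(h_1,\dots,h_n)$ with compact support in $\Omega^n$, set
\[
Z_h=\frac1q\sum_j\partial_j(h_jq)
=\sum_j\big\{\partial_jh_j+h_j\,(s_j-N_j\psi'(\theta_j))\big\}.
\]
For every smooth function $f$ on $\Omega^n$, integration by parts gives
\begin{equation}\label{parts}
E_m[fZ_h]=-\sum_jE_m[h_j\,\partial_jf].
\end{equation}
Note that $\partial_iZ_h=Z_{\partial_ih}-N_i\psi''(\theta_i)h_i$. Apply
\eqref{parts} first with $f=Z_h$, and then with $f=h_i$ and the field
$\partial_ih$, to obtain
\begin{equation}\label{bochner}
E_mZ_h^2=\sum_iN_i\,E_m[\psi''(\theta_i)h_i^2]
+\sum_{i,j}E_m[\partial_ih_j\,\partial_jh_i].
\end{equation}

Let $W_i=\partial_ig/\sqrt{\psi''(\theta_i)}$, so that $|W_i|=\sqrt{V_i}$.
Given $\varepsilon>0$, choose smooth compactly supported functions
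$\varphi_i:\Omega^n\to[-1,1]$ with
$E[\varphi_iW_i]\ge E\sqrt{V_i}-\varepsilon$. By dominated convergence one may
take $\varphi_i=\chi\tanh(aW_i)$, with $a$ large and $\chi$ a smooth cutoff
equal to $1$ on a large compact set. Put
$h_i=\varphi_i\sqrt{c_i/\psi''(\theta_i)}$. Since $\sqrt{c_ic_j}\le C$,
identity \eqref{bochner} gives
\[
E_mZ_h^2\le\sum_ic_im_i+KC,
\]
where the constant $K$ depends only on $\psi$, the $r_i$ and the $\varphi_i$.
Expanding $E_m(g-E_mg+Z_h)^2\ge0$ and using \eqref{parts} for the cross term,
we find
\[
\Var_mg+\sum_ic_im_i\ge2\sum_i\sqrt{c_i}\,E_m[\varphi_iW_i]-KC.
\]
Hence $R(m)\ge L(c)-2n\varepsilon\sqrt C-KC$ for every design and every $c$.
As $\varepsilon$ is arbitrary, (b) follows.

For the two stage design, (a), (b) and Theorem~\ref{th:main} give
\[
L(c)-o(\sqrt C)\le R^*(c)\le R(m)\le\tilde R(m)=L(c)+o(\sqrt C).
\]
Finally, $L(c)/\sqrt C\ge2\min_iE\sqrt{V_i}$, and this minimum is positive
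because $\psi''>0$ and $\psi'$ has at most one zero. Thus $R(m)/R^*(c)\to1$.
\end{proof}

\section{Conclusion}

First order optimality of the two stage design follows from conditioning on
the first stage, completing a square, and the weak law of large numbers. The
argument needs only the case $p=1$ of the moment hypothesis, puts no condition
on the ratios of the costs, and gives the bounds \eqref{bounds} for every cost
vector. Integration by parts in the posterior extends the optimality to the
exact Bayes risk.

\end{document}
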